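\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cA}{\bm{A}}
\newcommand{\cB}{\bm{B}}
\newcommand{\cP}{\bm{P}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Nash welfare price of envy-freeness\\ for mixed divisible and indivisible goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much Nash welfare must be given up in order to allocate divisible and indivisible goods fairly.
With additive valuations and only one of the two kinds of goods, nothing is lost.
When both kinds are present, an allocation of maximum Nash welfare may violate envy-freeness for mixed goods (EFM).
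We prove that every instance with $n$ agents and additive valuations has a complete EFM allocation with at least $n/(2n-1)>1/2$ of the maximum Nash welfare.
The constant $1/2$ is best possible as $n$ grows, even for weak EFM and even if goods may be discarded.
When valuations are monotone and subadditive over the indivisible goods, and the divisible goods contribute additively, we show that a complete EFM allocation attains $1/4$ of the maximum.
If, in addition, the divisible goods are homogeneous, then any given allocation can be converted in polynomial time into a complete EFM allocation that retains $1/(3\sqrt2)$ of its Nash welfare.
\end{abstract}

\section{Introduction}

A central question in fair allocation is whether fairness can be achieved together with efficiency.
For additive valuations, the answer is known in each of the two classical models, and it comes from the same rule.
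The \emph{Nash welfare} of an allocation is the geometric mean of the utilities.
If all goods are divisible, a \emph{maximum Nash welfare} (MNW) allocation is \emph{envy-free} (EF)~\cite{SS19,Varian}.
If all goods are indivisible, it is \emph{envy-free up to one good} (EF1)~\cite{CKM19}.
In both cases it is also \emph{Pareto optimal} (PO).

Many resources, such as an estate consisting of houses and land, contain goods of both kinds.
For this setting, Bei et al.~\cite{Bei21} proposed \emph{envy-freeness for mixed goods} (EFM).
It requires that a bundle containing any divisible good is envied by nobody, and that every other bundle is envied by at most one good.
They proved that EFM allocations always exist for additive valuations.
They also showed that EFM is incompatible with PO, and that MNW allocations may violate even a relaxation called weak EFM.

Nishimura and Sumita~\cite{NS23} studied which parts of the connection between Nash welfare and envy-freeness survive for mixed goods.
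They showed that MNW allocations satisfy a strengthening of EFM in three cases: binary linear valuations, binary valuations over the indivisible goods together with identical valuations over the divisible goods, and identical valuations.
They also showed that MNW allocations may violate weak EFM already for bi-valued valuations.
For general additive valuations, MNW allocations satisfy the weaker notion EF1M~\cite{CKM19,NS23}, which allows an envied agent to hold divisible goods.

These results fix the Nash welfare at its maximum and ask how much fairness remains.
They do not tell us how much Nash welfare remains if we insist on EFM.
To our knowledge, no constant fraction was known for general additive valuations.
In this paper, we determine the optimal constant.

\subsection{Our contribution}
All the allocations in our positive results are complete and satisfy EFM exactly.
Throughout, the value of a bundle is the value of its indivisible part plus the value of its divisible part, and the latter is additive.
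Table~\ref{tab:summary} summarizes the guarantees.

\paragraph{(i) Additive valuations}
Our main result is that some EFM allocation has at least $n/(2n-1)$ of the maximum Nash welfare (Theorem~\ref{thm:additive}).
The divisible goods may be heterogeneous.
No fraction larger than $2^{-(1-1/n)}$ can be guaranteed, even for partial weak EFM allocations (Theorem~\ref{thm:tight}).
Hence the best guarantee that is independent of $n$ is exactly $1/2$.

The result cannot be obtained by redistributing the divisible goods of an MNW allocation (Example~\ref{ex:mnw}).
We start instead from a market equilibrium in which the agents' spendings are equal up to one good~\cite{BKV18,GM24}.
In such an equilibrium, one price level certifies all the fairness constraints.
We may therefore take divisible goods away from any agent who is above this level without invalidating her own constraints.

\paragraph{(ii) Subadditive valuations}
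When valuations are monotone and subadditive over the indivisible goods, some EFM allocation has at least $1/4$ of the maximum Nash welfare (Theorem~\ref{thm:subadditive}).
For indivisible goods, guarantees of this type are proved by constructing a fair partial allocation and then completing it without hurting anyone~\cite{BS24}.
For mixed goods, such a completion may not exist (Example~\ref{ex:completion}).
We show that it does exist if no bundle mixes the two kinds of goods and each divisible good has one unallocated spare share (Lemma~\ref{lem:absorb}).
We then construct an efficient partial allocation of this form.

\paragraph{(iii) Computation}
For subadditive valuations and homogeneous divisible goods, we convert any allocation in polynomial time into an EFM allocation with at least $1/(3\sqrt2)$ of its Nash welfare (Theorem~\ref{thm:subadditive}).
If the valuations are moreover additive or submodular, this yields a polynomial-time algorithm for an EFM allocation with a constant fraction of the maximum Nash welfare (Corollary~\ref{cor:compute}).

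\begin{table}[htbp]
\centering
\caption{Fraction of the maximum Nash welfare guaranteed by a complete fair allocation, for any number of agents. The last row is relative to a given allocation and assumes homogeneous divisible goods.}
\label{tab:summary}
\begin{tabular}{l|cc}
\toprule
Valuations & indivisible goods (EF1) & mixed goods (EFM)\\
\midrule
additive & $1$~\cite{CKM19} & $1/2$, tight (Theorems~\ref{thm:additive} and~\ref{thm:tight})\\
subadditive & $1/2$, tight~\cite{BS24} & $1/4$ (Theorem~\ref{thm:subadditive})\\
subadditive, polynomial time & $e^{-2/e}$~\cite{BS24} & $1/(3\sqrt2)$ (Theorem~\ref{thm:subadditive})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
The closest results concern indivisible goods.
Caragiannis, Gravin, and Huang~\cite{CGH19} proved that, for additive valuations, a \emph{partial} allocation that is envy-free up to any good (EFX) attains half of the maximum Nash welfare, and that this is tight.
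Our tight example is adapted from theirs.
Barman and Suzuki~\cite{BS24} extended the guarantee to subadditive valuations and deduced the results on complete EF1 allocations in Table~\ref{tab:summary}.
One can apply these theorems after cutting the divisible goods into small slices, but this does not give a complete EFM allocation.
The EFX theorems leave indivisible goods unallocated, and the EF1 theorems allow an envied bundle to contain slices.

The market equilibria that we use were introduced by Barman, Krishnamurthy, and Vaish~\cite{BKV18} to find EF1 and PO allocations and to approximate the Nash welfare within a factor of $1.45$.
Garg and Murhekar~\cite{GM24} showed how to compute them exactly in pseudo-polynomial time.
For submodular valuations, the Nash welfare can be approximated within $4+\varepsilon$~\cite{GHLVV23}, while EF1 and PO are incompatible~\cite{MS26}.

For mixed goods, Li et al.~\cite{Li24} determined the price of EFM with respect to utilitarian welfare, which grows with the number of agents.
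MNW allocations under binary valuations are studied in~\cite{KNS23,Li23}.
Aziz et al.~\cite{ALMS25} extended the existence of EFM allocations to instances with indivisible chores.
We refer to~\cite{survey} for a survey.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$ be the set of agents and $M$ a set of $m$ indivisible goods.
The divisible goods form a cake $C=[0,1)$, whose Borel subsets are called \emph{pieces}.
A \emph{bundle} is the union of a set $M'\subseteq M$ and a piece $C'$, and agent $i$ values it at
\[
u_i(M'\cup C')=u_i(M')+u_i(C').
\]
On pieces, $u_i$ is a finite non-atomic measure.
On subsets of $M$, it is monotone and satisfies $u_i(\emptyset)=0$.
We call the valuations \emph{additive}, \emph{submodular}, or \emph{subadditive} if their restrictions to $2^M$ have this property.
In particular, subadditivity means that $u_i(S\cup T)\le u_i(S)+u_i(T)$ for all $S,T\subseteq M$.

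The valuations are \emph{linear} if $C$ consists of finitely many homogeneous goods.
In this case, we write $tc$ for a fraction $t$ of a divisible good $c$, so that $u_i(tc)=t\,u_i(c)$, and we regard $0c$ as empty.
Statements about running time concern linear valuations with rational values, where $u_i$ is given on $2^M$ by a value oracle.

A \emph{partial allocation} $\cA=(A_1,\dots,A_n)$ consists of disjoint bundles $A_i=M_i\cup C_i$.
It is a \emph{complete allocation}, or simply an \emph{allocation}, if the bundles cover $M\cup C$.
The \emph{utility} of agent $i$ is $u_i(A_i)$, and she \emph{envies} a bundle if she values it strictly above her utility.

\begin{definition}[Bei et al.~\cite{Bei21}]
A partial allocation $\cA$ is \emph{EFM} if for all $i,j\in N$, either
\begin{itemize}
\item $u_i(A_i)\ge u_i(A_j)$, or
\item $C_j=\emptyset$ and $u_i(A_i)\ge u_i(A_j\setminus\{g\})$ for some $g\in M_j$.
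\end{itemize}
It is \emph{weak EFM} if the same holds with $C_j=\emptyset$ replaced by $u_i(C_j)=0$.
\end{definition}

The condition imposed on a bundle depends only on that bundle and on the agents' utilities, and it remains true when utilities increase.
Thus, if we modify an EFM partial allocation without decreasing any utility, we need to check the condition only for newly formed bundles.
We use this observation repeatedly.

The Nash welfare of $\cA$ is $\NW(\cA)=\bigl(\prod_{i\in N}u_i(A_i)\bigr)^{1/n}$, and $\OPT$ denotes its maximum over all allocations.
The maximum is attained because the utility vectors of partitions of $C$ form a compact set~\cite{DS61}.
When $\OPT=0$, our welfare guarantees hold trivially.

We first reduce the problem to linear valuations.
Let $\cB$ be an allocation, and write $B_o=M^o\cup C^o$ for $o\in N$.
The \emph{linearization at $\cB$} is the instance with the same indivisible goods and with $n$ homogeneous goods $c_1,\dots,c_n$, where $u_i(c_o)=u_i(C^o)$.
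Giving $M^o$ and $c_o$ to each agent $o$ reproduces the utilities of $\cB$.

\begin{lemma}\label{lem:linear}
For every complete EFM allocation of the linearization at $\cB$, the original instance has a complete EFM allocation with the same utilities.
If the original valuations are linear, it can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $x_{jo}$ be the fraction of $c_o$ that agent $j$ receives.
By the theorem of Dubins and Spanier~\cite{DS61}, we can partition $C^o$ among the agents $j$ with $x_{jo}>0$ so that every agent $i$ values the piece of $j$ at $x_{jo}u_i(C^o)$.
For linear valuations, we simply give $j$ the fraction $x_{jo}$ of each homogeneous part of $C^o$.
Every agent's value for every bundle is preserved, and an agent with no divisible good receives the empty piece.
\end{proof}

Leftover divisible goods can always be distributed.
This is the second phase of the algorithm of Bei et al.~\cite{Bei21}.
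Since we start it from a general partial allocation and do not assume additivity over $M$, we include a proof in Appendix~\ref{sec:appendix}.

\begin{lemma}[cf.\ Bei et al.~\cite{Bei21}]\label{lem:cake}
Suppose that the valuations are linear.
Given an EFM partial allocation in which all indivisible goods are allocated, we can find in polynomial time a complete EFM allocation in which no agent has smaller utility.
\end{lemma}

\section{The additive valuations}\label{sec:additive}

In this section, we prove our main result and show that its constant is optimal.

\begin{theorem}\label{thm:additive}
When the valuations are additive, there exists a complete EFM allocation $\cA$ with
\[
\NW(\cA)\ge\frac{n}{2n-1}\,\OPT .
\]
\end{theorem}

A natural attempt is to keep the indivisible goods as in an MNW allocation and to redistribute the cake.
This can fail, because an agent may need her cake in order to be EF1 towards others.

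\begin{example}\label{ex:mnw}
Let $n=3$ and $M=\{a,g,h_1,h_2,h_3\}$, and let $c$ be a homogeneous divisible good.
The nonzero values are
\[
u_1(a)=10,\quad u_1(g)=11,\qquad u_2(g)=20,\quad u_2(c)=10,\quad u_2(h_r)=11,\qquad u_3(h_r)=1
\]
for $r=1,2,3$.
An MNW allocation gives $a$ to agent $1$ and $c$ to agent $2$.
Suppose that agent $2$ gets $s$ of the goods $h_r$ and agent $3$ gets the others.
For $s=0,1,2$, the product of utilities is $900,820,520$ if agent $2$ gets $g$, and $630,882,672$ if agent $1$ gets $g$.
Hence the MNW allocation of $M$ is $(\{a\},\{g\},\{h_1,h_2,h_3\})$.
However $c$ is divided, agent $1$ envies agent $2$, so EFM leaves agent $2$ with $g$ alone.
Her utility is then $20$, while she values any two goods of agent $3$ at $22$.
\end{example}

We use the following theorem on indivisible goods instead.
In the terminology of~\cite{BKV18,GM24}, it says that there is a price-EF1 outcome in which every agent holds only items of maximum bang-per-buck.
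We rescale the valuations so that the maximum bang-per-buck of each agent is $1$.

\begin{theorem}[Barman et al.~\cite{BKV18}, Garg and Murhekar~\cite{GM24}]\label{thm:market}
Consider at least $n$ indivisible items and additive valuations under which every item has a positive rational value for every agent.
After multiplying each valuation by a suitable positive constant, there exist an allocation $(X_1,\dots,X_n)$ and additive prices $p$ such that
\begin{enumerate}
\item $u_i(e)\le p(e)$ for every agent $i$ and item $e$, with equality if $e\in X_i$, and
\item every nonempty $X_j$ contains an item $e_j$ with $p(X_j\setminus\{e_j\})\le\min_{i\in N}p(X_i)$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:trim}
Suppose that the valuations are additive and linear, that there is at least one divisible good, and that all values of goods are positive and rational.
Then there is an EFM partial allocation $\cP$ that allocates all indivisible goods and satisfies $\NW(\cP)\ge\frac{n}{2n-1}\OPT$.
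\end{lemma}
\begin{proof}
Cut every divisible good into $n+1$ equal \emph{slices}, and apply Theorem~\ref{thm:market} to the indivisible goods and the slices.
Rescaling a valuation affects neither EFM nor ratios of Nash welfare, so we work with the rescaled valuations.
By property~1, $p(e)=\max_i u_i(e)$ for each item $e$.
Hence slices of the same good have the same price, and $p$ extends linearly to all bundles.
We have $u_i(A)\le p(A)$ for every bundle $A$, with equality if $A\subseteq X_i$.

Let $z$ be an agent minimizing $p(X_z)$.
For each divisible good, some agent $j$ holds two of its slices, and one of them remains in $X_j\setminus\{e_j\}$.
Thus every slice has price at most $p(X_z)$.
In particular, $p(X_z)>0$ and all the bundles $X_j$ are nonempty.
Scaling all prices and valuations by a common factor, we assume that $p(X_z)=1$.

\paragraph{Construction}
For each agent $j$, let
\[
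G_j=X_j\cap M,\qquad w_j=\max\{1,p(G_j)\}.
\]
If $p(G_j)\ge1$, let $P_j=G_j$.
Otherwise $p(G_j)<1\le p(X_j)$, and we let $P_j$ consist of $G_j$ and just enough of the divisible part of $X_j$ to have price $1$.
All indivisible goods are allocated in $\cP$, and
\begin{equation}\label{eq:utility}
u_j(P_j)=p(P_j)=w_j\ge1\qquad(j\in N).
\end{equation}

\paragraph{Fairness}
Fix agents $i$ and $j$.
If $p(G_j)\le1$, then $u_i(P_j)\le p(P_j)=1\le u_i(P_i)$.
If $p(G_j)>1$, then $P_j=G_j$ contains no divisible good.
Moreover, $e_j\in G_j$ in this case, since $p(X_j\setminus\{e_j\})\le1$.
Hence
\[
u_i(P_j\setminus\{e_j\})\le p(X_j\setminus\{e_j\})\le1\le u_i(P_i).
\]
Therefore $\cP$ is EFM.

\paragraph{Nash welfare}
Let $J=\{j\in N\setminus\{z\}\mid e_j\in M\}$.
Define reduced prices $\bar p$ by $\bar p(e_j)=p(e_j)/w_j$ for $j\in J$, and $\bar p=p$ on all other goods.
For every $j\ne z$ we have $\bar p(e_j)\le1$.
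Indeed, if $j\in J$ then $p(e_j)\le p(G_j)\le w_j$, and otherwise $e_j$ is a slice.
It follows that $\bar p(X_j)\le2$ for $j\ne z$.
Since $\bar p(X_z)=1$, the total reduced price of all goods is at most $2n-1$.

Let $\cB$ be any allocation of the mixed goods.
Since each $w_j$ is at least $1$,
\[
u_i(B_i)\le p(B_i)\le\bar p(B_i)\prod_{j\in J:\,e_j\in B_i}w_j\qquad(i\in N).
\]
Each $e_j$ with $j\in J$ is indivisible, and so it lies in exactly one bundle of $\cB$.
Multiplying over $i$ and using the AM--GM inequality and~\eqref{eq:utility}, we obtain
\[
\prod_{i\in N}u_i(B_i)\le\prod_{i\in N}\bar p(B_i)\prod_{j\in J}w_j\le\Bigl(\frac{2n-1}{n}\Bigr)^{n}\prod_{j\in N}u_j(P_j).\qedhere
\]
\end{proof}

Treating the expensive goods separately in a price-based bound on the Nash welfare, as in the last step, goes back to Cole and Gkatzelis~\cite{CG18} and is also used in~\cite{BKV18}.

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
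Let $\cB$ be an allocation with $\NW(\cB)=\OPT$.
By Lemma~\ref{lem:linear}, we may work in the linearization at $\cB$.
Choose additive linear valuations $u^1,u^2,\dots$ with positive rational values that converge to $u$.
By Lemmas~\ref{lem:trim} and~\ref{lem:cake}, for each $r$ there is a complete allocation $\cA^r$ that is EFM under $u^r$ and satisfies
\begin{equation}\label{eq:limit}
\prod_{i\in N}u_i^r(A_i^r)\ge\Bigl(\frac{n}{2n-1}\Bigr)^n\prod_{i\in N}u_i^r(B_i).
\end{equation}
Pass to a subsequence along which the allocation of $M$ is constant and the fractions of the divisible goods converge.
The limit $\cA$ is complete, and~\eqref{eq:limit} gives the desired bound on $\NW(\cA)$.

Suppose that $u_i(A_i)<u_i(A_j)$.
Then $u^r_i(A^r_i)<u^r_i(A^r_j)$ for all large $r$.
For these $r$, the bundle $A_j^r$ contains no divisible good, and $u_i^r(A_i^r)\ge u_i^r(A_j^r\setminus\{g_r\})$ for some $g_r\in A_j^r$.
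Some good $g$ occurs as $g_r$ infinitely often.
In the limit, $A_j$ contains no divisible good and $u_i(A_i)\ge u_i(A_j\setminus\{g\})$.
Hence $\cA$ is EFM.
\end{proof}

Next, we show that the constant cannot be improved.
The instance is modeled on the one for EFX in~\cite{CGH19}.

\begin{theorem}\label{thm:tight}
For every $n\ge2$ and $\rho>2^{-(1-1/n)}$, there is an instance with $n$ agents and positive additive linear valuations in which every weak EFM partial allocation $\cA$ has $\NW(\cA)<\rho\cdot\OPT$.
\end{theorem}
\begin{proof}
Let $0<\varepsilon<1/n$.
There are $n-1$ indivisible goods, each of value $1$ for everyone, and $n$ divisible goods $c_1,\dots,c_n$.
Agent $i$ values $c_i$ at $1-n\varepsilon$ and every other divisible good at $\varepsilon$.
Thus she values the whole cake at $1-\varepsilon$.

Consider a weak EFM partial allocation.
Every agent without an indivisible good has utility less than $1$, and there is at least one such agent $z$.
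If agent $j$ holds an indivisible good, then $z$ envies $j$.
Weak EFM then forces $u_z(C_j)=0$ and $|M_j|=1$.
Since $z$ values every divisible good positively, $u_j(C_j)=0$, and so $u_j(A_j)=1$.
Hence the Nash welfare is at most $1$.

On the other hand, giving $c_i$ to each agent $i$ and the indivisible goods to distinct agents yields Nash welfare $(2-n\varepsilon)^{1-1/n}(1-n\varepsilon)^{1/n}$.
This tends to $2^{1-1/n}$ as $\varepsilon\to0$.
\end{proof}

\section{The subadditive valuations}\label{sec:subadditive}

Theorem~\ref{thm:market} is specific to additive valuations.
In this section, we give a different construction, which needs only subadditivity and can be made to run in polynomial time.

\begin{theorem}\label{thm:subadditive}
Suppose that the valuations are subadditive.
\begin{enumerate}
\item There exists a complete EFM allocation $\cA$ with $\NW(\cA)\ge\OPT/4$.
\item If the valuations are also linear, then given any allocation $\cB$, we can find in polynomial time a complete EFM allocation $\cA$ with $\NW(\cA)\ge\NW(\cB)/(3\sqrt2)$.
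\end{enumerate}
\end{theorem}

For the proof, we fix an allocation $\cB$ and work in the linearization at $\cB$.
Thus $B_o$ consists of $M^o$ and $c_o$.
When we describe an algorithm, $U_i$ denotes the current utility of agent $i$.

\subsection{Completion of partial allocations}

For indivisible goods, every EF1 partial allocation can be completed without decreasing any utility~\cite{Lipton04}.
The corresponding statement for EFM is false.

\begin{example}\label{ex:completion}
There are four agents, five indivisible goods $a,a',b,b',g$, and two homogeneous divisible goods $c,c'$.
For $S\subseteq M$, let
\begin{align*}
u_1(S)&=6\,|S\cap\{a,a',g\}|, & u_3(S)&=\max\{5\,|S\cap\{a,a'\}|,\ 9\,|S\cap\{g\}|\},\\
u_2(S)&=6\,|S\cap\{b,b',g\}|, & u_4(S)&=\max\{5\,|S\cap\{b,b'\}|,\ 9\,|S\cap\{g\}|\}.
\end{align*}
The nonzero values of the divisible goods are $u_1(c)=u_2(c')=10$ and $u_4(c)=u_3(c')=4$.
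The partial allocation $(c,c',\{a,a'\},\{b,b'\})$ is EFM and gives everyone utility $10$.

Suppose that a complete EFM allocation gives everyone at least $10$.
Agent $3$ must hold $a$ and $a'$ unless she holds $g$, and similarly for agent $4$.
By symmetry, we may assume that $g$ belongs to agent $1$ or agent $3$.
If agent $3$ holds $g$, then agent $4$ holds $b$ and $b'$, so agent $2$ needs all of $c'$, and so agent $3$ needs both $a$ and $a'$.
Then agent $1$ has utility $10$ and values any two of $a,a',g$ at $12$, a contradiction.
If agent $1$ holds $g$, then agents $3$ and $4$ hold their pairs.
Agent $2$ envies agent $4$, who therefore has no cake and has utility $10$.
Agent $1$ needs at least $0.4c$, so agent $4$ values her bundle at $10.6$ or more, again a contradiction.
\end{example}

We avoid this obstruction by keeping some cake in reserve.

\begin{definition}
A partial allocation \emph{has spares} if there are numbers $t_1,\dots,t_n>0$ such that:
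\begin{itemize}
\item[(P1)] each bundle either is a subset of $M$ or equals $t_oc_o$ for some $o$; in the latter case, its holder is called a \emph{user} of $c_o$;
\item[(P2)] $(k_o+1)t_o\le1$ for each $o$, where $k_o$ is the number of users of $c_o$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:absorb}
Given an EFM partial allocation that has spares, we can find in polynomial time a complete EFM allocation in which no agent has smaller utility.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cake}, it suffices to allocate the set $L$ of unallocated indivisible goods.
Consider the envy graph, which has an arc from $i$ to $j$ if $i$ envies the bundle of $j$.
While $L\ne\emptyset$, we apply the first applicable case below.
No case decreases a utility.

\paragraph{Case 1}
The envy graph has a cycle.
Each agent on it takes the bundle of her successor.
No new bundle is formed, and the number of arcs decreases.

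\paragraph{Case 2}
Some agent who is not a user is envied by nobody.
We add a good of $L$ to her bundle.
Removing this good eliminates all envy towards her.

\medskip
If neither case applies, then the envy graph is acyclic and all its sources are users.
Hence every agent $i$ is the end of a path, possibly of length zero, that starts at a user.
Let $Z$ be a bundle of unallocated goods with $u_i(Z)\ge U_i$.
To \emph{insert $Z$ at $i$} means to give $Z$ to $i$, and to give every other agent on the path the bundle of her successor.
The only bundle that becomes unallocated is that of the first agent, and it contains no indivisible good.

\paragraph{Case 3}
Some agent envies $L$.
Order $L$ arbitrarily, let $Z$ be the shortest prefix that some agent envies, and insert $Z$ at such an agent.
The set $Z$ is nonempty, and nobody envies it after its last good is removed.

\paragraph{Case 4}
Nobody envies $L$.
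Let $j$ be any user, say of $c_o$, and consider the continuous function
\[
f(\tau)=\max_{i\in N}\bigl(u_i(L)+\tau\,u_i(c_o)-U_i\bigr).
\]
We have $f(0)\le0$, and $f(t_o)\ge0$ because $U_j=t_ou_j(c_o)$.
Let $\tau\in[0,t_o]$ be the smallest zero of $f$, and let $i$ attain the maximum at $\tau$.
By (P2), the bundle $Z=L\cup\tau c_o$ can be formed from unallocated goods.
Nobody envies $Z$, and $u_i(Z)=U_i$.
We insert $Z$ at $i$, after which all indivisible goods are allocated.

\medskip
All four cases preserve EFM.
Cases 1--3 preserve (P1) and (P2), since they do not increase any $k_o$, and Case 4 ends the procedure.
Cases 2 and 3 decrease $|L|$, and Case 1 occurs at most $n^2$ times in a row.
Hence the procedure runs in polynomial time.
\end{proof}

Cases 1 and 2 are the envy-cycle procedure of Lipton et al.~\cite{Lipton04}.
Passing bundles along an envy path to make room for a minimal envied set is an idea of Chaudhury et al.~\cite{CKMS21}.
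In our setting, (P1) ensures that this step never releases an indivisible good, and (P2) lets us make the last leftover goods acceptable to someone.

\subsection{Construction of a partial allocation with spares}

We now construct a partial allocation in which each nonempty bundle of indivisible goods is contained in a single set $M^o$.
We call such a bundle a \emph{block} of $M^o$, and we write $b_o$ for the number of blocks of $M^o$.
The unallocated goods of $M^o$ are grouped into \emph{free sets}, according to one of two versions of the algorithm.
\begin{itemize}
\item In the \emph{basic version}, they form a single free set, ordered arbitrarily.
\item In the \emph{cyclic version}, we fix a cyclic order of $M^o$. The free sets are the maximal intervals of unallocated goods, ordered along the cycle. If all of $M^o$ is unallocated, it is one free set, starting at an arbitrary good.
\end{itemize}
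The number of free sets in $M^o$ is at most $1$ in the basic version, and at most $\max\{1,b_o\}$ in the cyclic version, where all blocks will be intervals.

\begin{lemma}\label{lem:grow}
For subadditive valuations, there is an EFM partial allocation $\cP$ that has spares and satisfies $\NW(\cP)\ge\NW(\cB)/4$.
One that has spares and satisfies $\NW(\cP)\ge\NW(\cB)/(3\sqrt2)$ can be found in polynomial time.
\end{lemma}

The algorithm uses three operations.
The operation \textsc{Take}, including the priority given to agent $o$ and the cyclic order, is due to Barman and Suzuki~\cite{BS24}.
The other two adjust the shares of the divisible goods in the manner of an assignment auction~\cite{DGS86}.

\begin{proof}
We maintain a partial allocation and a vector $t$ satisfying (P1), (P2), and the following conditions:
\begin{itemize}
\item[(P3)] $t_ou_i(c_o)\le U_i$ for all $i,o\in N$;
\item[(P4)] every nonempty bundle $Z\subseteq M$ is a block of some $M^o$, satisfies $u_o(Z)\le U_o$, and contains a good $g$ such that $u_i(Z\setminus\{g\})\le U_i$ for all $i\in N$.
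\end{itemize}
These conditions imply EFM.
Initially, $t_o=1/(n+1)$ for all $o$, and each agent $i$ is a user of a good $c_o$ that maximizes $u_i(c_o)$.
All four conditions hold.

Define the \emph{deficiency} of $c_o$ by
\[
d_o=\max\{0,\ \lceil1/t_o\rceil-k_o-2\}.
\]
Thus $d_o>0$ if and only if $(k_o+2)t_o<1$.
Each round starts with \textsc{Raise}.
Then we apply \textsc{Take} if some agent envies a free set, and otherwise we apply \textsc{Shift} if some deficiency is positive.
If neither applies, we stop.

\paragraph{Raise}
Keeping the blocks and the sets of users fixed, consider the following linear system in $t\ge0$:
\begin{equation}\label{eq:system}
\begin{aligned}
(k_o+1)t_o&\le1 &&(o\in N),\\
t_ou_i(c_o)&\le t_{o'}u_i(c_{o'}) &&(o,o'\in N,\ i\text{ a user of }c_{o'}),\\
t_ou_i(c_o)&\le U_i &&(o\in N,\ i\text{ not a user}).
\end{aligned}
\end{equation}
The current vector is a solution.
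The solution set is compact and closed under componentwise maximum.
Hence it has a greatest element, which we find by maximizing $\sum_ot_o$.
We replace $t$ by this element and enlarge the users' bundles accordingly.
No utility decreases, no deficiency increases, and (P1)--(P4) are preserved.

\paragraph{Take}
Choose an envied free set, say in $M^o$, and let $Z$ be its shortest prefix that some agent envies.
If agent $o$ envies $Z$, we give $Z$ to her; otherwise we give it to any agent who envies it.
The previous bundle of the recipient becomes unallocated.
Her utility strictly increases, and all other utilities are unchanged.
The new block satisfies (P4), with $g$ its last good, and the other conditions are preserved.
At most one $k_{o'}$ decreases, by one, so the total deficiency increases by at most $1$.

\paragraph{Shift}
Choose $a$ with $d_a>0$.
Say that agent $i$ is \emph{tight for $o$} if $U_i=t_ou_i(c_o)$.
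Let $R\subseteq N$ be the smallest set that contains $a$ and has the following property: if a user of $c_{o'}$ is tight for some $o\in R$, then $o'\in R$.
We claim that there is $q\in R$ such that
\begin{itemize}
\item[(a)] $(k_q+1)t_q=1$, or
\item[(b)] some agent who is not a user is tight for $q$.
\end{itemize}
Suppose not, and multiply $t_o$ by $1+\varepsilon$ for all $o\in R$.
For small $\varepsilon>0$, the first line of~\eqref{eq:system} still holds, because (a) fails.
The constraints of the users of goods indexed by $R$ still hold, because their right-hand sides are multiplied by $1+\varepsilon$.
No other agent is tight for an element of $R$, by the definition of $R$ and the failure of (b), so their constraints also hold for small $\varepsilon$.
This contradicts the fact that $t$ is the greatest solution, and the claim follows.

Since $q\in R$, there are distinct indices $a=o_0,o_1,\dots,o_r=q$ such that, for each $h=1,\dots,r$, some user $i_h$ of $c_{o_h}$ is tight for $o_{h-1}$.
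We make each $i_h$ a user of $c_{o_{h-1}}$ instead.
If (b) holds, the agent in (b) also gives up her bundle and becomes a user of $c_q$.
No utility changes.
The number $k_a$ increases by one, which preserves (P2) and decreases $d_a$ by one.
If (b) holds, no other $k_o$ changes.
Otherwise (a) holds, so $q\ne a$, and the only other change is that $k_q$ decreases by one.
Afterwards $(k_q+2)t_q=1$, so $d_q$ is still $0$.
In either case, (P1)--(P4) are preserved and the total deficiency decreases by one.

\paragraph{Termination}
Utilities never decrease, so no agent receives the same set in two applications of \textsc{Take}.
Thus the number $T$ of such applications is finite, and $T\le nm^2$ in the cyclic version.
The total deficiency is initially at most $n^2$, so \textsc{Shift} is applied at most $n^2+T$ times.
The coefficients of~\eqref{eq:system} are integers at most $n+1$ and values of goods or blocks; they do not depend on earlier vectors $t$.
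Hence the cyclic version runs in polynomial time.

\paragraph{Nash welfare}
At termination, $(k_o+2)t_o\ge1$ for every $o$.
Together with (P3), this gives
\[
u_o(c_o)\le(k_o+2)\,U_o .
\]
The set $M^o$ is the union of its blocks and its free sets.
Agent $o$ values each block at most $U_o$ by (P4), and each free set at most $U_o$ because \textsc{Take} does not apply.
If there are $f_o$ free sets in $M^o$, subadditivity yields
\begin{equation}\label{eq:owner}
u_o(B_o)\le(b_o+f_o+k_o+2)\,U_o .
\end{equation}
Let $s_o=b_o+k_o$, and note that $\sum_os_o\le n$.

In the basic version, the factor in~\eqref{eq:owner} is at most $s_o+3$.
By the AM--GM inequality, the product of these factors is at most $4^n$.

In the cyclic version, the factor is at most $3$ if $s_o=0$, and at most $2s_o+2$ otherwise.
For integers $s\ge1$, we have $2s+2\le3\cdot2^{s/2}$.
This is checked directly for $s=1,2$, and follows for larger $s$ from $(2s+4)/(2s+2)\le4/3<\sqrt2$ for $s\ge2$.
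Hence the product of the factors is at most $\prod_o3\cdot2^{s_o/2}\le(3\sqrt2)^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subadditive}]
Apply Lemmas~\ref{lem:grow}, \ref{lem:absorb}, and~\ref{lem:linear} in this order.
For the first statement, we use the basic version and an allocation $\cB$ with $\NW(\cB)=\OPT$.
For the second, we use the cyclic version.
\end{proof}

\subsection{Computation of EFM allocations with high Nash welfare}

The input allocation in Theorem~\ref{thm:subadditive} can be supplied by an approximation algorithm for indivisible goods.

\begin{corollary}\label{cor:compute}
Suppose that the valuations are linear.
We can find in polynomial time a complete EFM allocation whose Nash welfare is at least $\OPT/6.2$ if the valuations are additive, and at least $\OPT/17$ if they are submodular.
\end{corollary}
\begin{proof}
Fix a small constant $\varepsilon>0$, and cut each divisible good into $K=\lceil n/\varepsilon\rceil$ equal slices.
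Regarding the slices as indivisible preserves additivity and submodularity.
If an optimal allocation gives agent $i$ a fraction $x_i$ of some divisible good, we can give her $\lceil(1-\varepsilon)x_iK\rceil$ of its slices, since these numbers sum to at most $(1-\varepsilon)K+n\le K$.
Hence the sliced instance has maximum Nash welfare at least $(1-\varepsilon)\OPT$.

For indivisible goods, the maximum Nash welfare can be approximated in polynomial time within a factor of $1.45$ for additive valuations~\cite{BKV18}, and within $4+\varepsilon$ for monotone submodular valuations given by value oracles~\cite{GHLVV23}.
We apply Theorem~\ref{thm:subadditive} to the resulting allocation.
The claim follows from $1.45\cdot3\sqrt2<6.2$ and $4\cdot3\sqrt2<17$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For additive valuations, EF1M can be achieved with no loss of Nash welfare~\cite{CKM19,NS23}.
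Theorems~\ref{thm:additive} and~\ref{thm:tight} show that weak EFM costs a factor of $2$ in the worst case over all $n$, and that EFM costs no more than that.
They also give an approximate form of the compatibility between EFM and PO.
No allocation gives every agent more than $2-1/n$ times her utility in the allocation of Theorem~\ref{thm:additive}, since its Nash welfare would exceed $\OPT$.

Several questions remain.
For a fixed number of additive agents, the optimal fraction lies between $n/(2n-1)$ and $2^{-(1-1/n)}$.
For subadditive valuations, the optimal constant lies between $1/4$ and $1/2$, and we have not determined it.
Our polynomial-time guarantees are weaker than the existential ones and assume homogeneous divisible goods.
Finally, our allocations need not satisfy EFXM, the strengthening of EFM studied in~\cite{NS23}, and our results do not settle the question raised there of whether EFXM and PO are compatible for bi-valued valuations.

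\appendix
\section{Proof of Lemma~\ref{lem:cake}}\label{sec:appendix}

We follow Bei et al.~\cite{Bei21}.
Let $D$ be the bundle of divisible goods that is unallocated at the start, and write $sD$ for the fraction $s$ of each of its components.
At any time, the unallocated part is $\sigma D$ for some $\sigma\in[0,1]$.
For distinct agents $i$ and $j$, draw an arc from $i$ to $j$ if $u_i(A_j)\ge u_i(A_i)$, and call it \emph{strict} if the inequality is strict.
Let $S$ be the set of agents that cannot be reached from the head of a strict arc by a path, where paths of length zero are allowed.
While $\sigma>0$, we proceed as follows.

\paragraph{Case 1}
Suppose that $S=\emptyset$.
Take a strongly connected component that no arc enters.
It is reachable from the head of a strict arc, so it contains this head, and hence also the tail.
Thus a strict arc lies on a cycle.
Each agent on the cycle takes the bundle of her successor.
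No utility decreases, no new bundle is formed, and the number of strict arcs decreases.

\paragraph{Case 2}
Suppose that $S\ne\emptyset$.
No member of $S$ is envied, and no arc enters $S$ from outside.
Add $\delta D$ to the bundle of every member of $S$, where $\delta\le\sigma/|S|$ is the largest number for which no agent outside $S$ envies a member of $S$.
The members of $S$ receive identical additions, so they do not envy each other.
Hence EFM is preserved, no utility decreases, and no strict arc is created.
If $\delta=\sigma/|S|$, the allocation is complete.
Otherwise, a new arc enters $S$, and the arcs between agents outside $S$ are unchanged.
Therefore either a strict arc disappears or $S$ becomes smaller.

\medskip
The number of strict arcs never increases, and it decreases at least once in every $n+1$ steps.
Hence the procedure ends after $O(n^3)$ steps.

For rational inputs, it remains to bound the size of the numbers.
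Every bundle is one of the initial bundles together with $sD$ for some $s\in[0,1]$.
Except in the last step, $\delta$ has the form $s-s'+(u_i(P)-u_i(P'))/u_i(D)$, where $s,s'$ are current coefficients, $P,P'$ are initial bundles, and $u_i(D)>0$.
Thus, before the last step, all coefficients are integer combinations of at most $n^3$ fixed rational numbers.
Since they lie in $[0,1]$, they have polynomial encoding length. \qed

\end{document}
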